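# $L_1$-Regularized Regression for Support Recovery of High Dimensional Single Index Models with Heavy-Tailed Elliptical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neykov, Liu and Cai showed that under a Gaussian design the LASSO finds the signed support of an $s$-sparse single index model in dimension $p$ from order $s\log p$ observations. They left open whether this remains true for elliptical designs. We answer the question for all Gaussian scale mixtures with finite variance. Least squares keeps the optimal order under fourth moment conditions, but can lose it otherwise. For an isotropic multivariate $t$ design with $2<\nu<4$ degrees of freedom, its threshold has order $s(\log p)^{2/(\nu-2)}$ even in the linear model, and we find the exact constant. Smooth losses with bounded derivative, such as the logistic loss, keep the order $s\log p$ under every such design. These results follow from one theorem, which bounds the recovery probability from both sides for a general covariance matrix and a general convex loss.

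## 1 Introduction

When covariates outnumber observations, variables are often selected by an $L_1$ penalized fit. In applications the fitted model is rarely correct and the covariates are rarely Gaussian. To allow both departures we study the single index model (SIM)

$$Y=f(X^\top\beta_0,\varepsilon),\qquad X=W\tilde X,\qquad \tilde X\sim\mathcal N(0,\Sigma).\tag{1}$$

Here $W,\tilde X,\varepsilon$ are independent, $W>0$, $\mathbb EW^2=1$ and $\Sigma\succ0$. The vector $\beta_0\in\mathbb R^p$ has $s$ nonzero entries and $\beta_0^\top\Sigma\beta_0=1$. By Schoenberg's theorem (see Fang et al., 1990), and apart from an atom at the origin, these are the only elliptical designs whose standardized marginal law can stay fixed as $p$ grows.

Given $n$ independent observations and a convex loss $\ell$, we consider

$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(Y_i,X_i^\top\beta)+\lambda\|\beta\|_1.\tag{2}$$

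The LASSO has $\ell(y,t)=(y-t)^2/2$. The main theorem of Neykov, Liu and Cai (2016) treats this loss with $W=1$. It gives signed support recovery once

$$n_{p,s}=n/\{s\log(p-s)\}$$

exceeds a constant, subject to conditions on $\Sigma$ and the smallest coefficient. Those authors expected recovery to extend to elliptical designs, but were unsure whether the sample size would stay optimal. They also asked about the logistic and hinge losses. We prove the following.

1. The probability that (2) recovers the signed support is bracketed by two explicit Gaussian probabilities (Theorem 1). The loss may be nonsmooth, and $W$ needs only a second moment.
2. The sign recovery guarantee of Neykov et al. extends to (1), with explicit constants for least squares. Smooth losses with bounded derivative keep the optimal order for every law of $W$, with no moment condition on $Y$ (Corollary 2).
3. For $\Sigma=\mathbb I$ and equally sized coefficients, we find the exact LASSO threshold and characterize when it has order $s\log p$ (Proposition 1). In the linear model with a $t_3$ design it is $\frac\pi2s\log^2(p-s)$.

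### 1.1 Overview of Related Work

Wainwright (2009) obtained sharp LASSO thresholds for the Gaussian linear model. We use his primal dual witness construction and his decomposition of the inactive covariates. Mesforush and Parhi (2026) apply that construction to linearly mixed sub-Gaussian designs, with bounded mixing matrices and fixed $\lambda$. Lecué and Mendelson (2017) constructed heavy-tailed designs on which noiseless basis pursuit is suboptimal.

Li and Duan (1989) showed that, under elliptical designs, convex risk minimization identifies the direction of $\beta_0$. In high dimensions, Goldstein et al. (2018) bound the $L_2$ estimation error for heavy-tailed elliptical designs. Rejchel and Bogdan (2020) prove selection consistency of rank based LASSO procedures in SIMs, for sub-Gaussian designs and $n\gtrsim s^2\log p$. For other losses, Rocha et al. (2009) treat fixed $p$, and Li et al. (2015) require $n\gg s^2\log p$ in logistic regression with a fixed design. None of these works gives a selection threshold for heavy-tailed elliptical designs.

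Two further ideas come from the regime where the dimension is proportional to $n$. One is the description of residuals by a proximal map, or effective score (El Karoui et al., 2013; Donoho and Montanari, 2016; for elliptical designs, El Karoui, 2018, and Adomaityte et al., 2023). The other is the use of rotational invariance to pass from the length of an error vector to its coordinates (El Karoui et al., 2013; Zhao et al., 2022). We need relative error bounds in a different regime, where $s/n\to0$ and the score may have infinite variance. Lemma 3 provides them and is the main technical step.

### 1.2 Organization

Section 2 states the results and Section 3 proves the main theorem. Section 4 evaluates the thresholds in examples, and Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 Main Results

### 2.1 Preliminary and Notation

The link $f$, the loss $\ell$ and the laws of $W$ and $\varepsilon$ are fixed. The deterministic quantities $p,s,\Sigma,\beta_0$ and $\lambda>0$ vary with $n$, and

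$$s\to\infty,\qquad p-s\to\infty,\qquad s/n\to0.$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $C$ for constants free of $n$. Let $S$ be the support of $\beta_0$, and put

$$z=\operatorname{sign}(\beta_{0S}),\quad \Omega=\Sigma_{SS}^{-1},\quad \iota=\Sigma_{S^cS}\Omega z,\quad \Sigma_{S^c|S}=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Omega\Sigma_{SS^c}.$$

The largest diagonal entry of $\Sigma_{S^c|S}$ is $D_{\max}$. Write $U=X^\top\beta_0$. For least squares we always assume

$$c_0:=\mathbb E(YU)>0,\qquad \xi^2:=\mathbb E(Y-c_0U)^2>0.$$

If $c_0<0$, replace $\beta_0$ by $-\beta_0$.

Let $\mathcal E$ be the event that (2) has a unique solution and that its signed support is that of $\beta_0$. Let $\mathcal E'$ be the event that some solution has this signed support. Recovery *succeeds* if $\mathbb P(\mathcal E)\to1$, and *fails* if $\mathbb P(\mathcal E')\to0$.

**Assumption 1 (Loss).** The function $\ell(y,\cdot)$ is convex and nonnegative. Its right derivative $\psi$ satisfies

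$$|\psi(y,t)-\psi(y,t')|\le L(1+|t-t'|)\tag{3}$$

for a constant $L$. Either $\psi$ is bounded or $\mathbb E\ell(Y,0)<\infty$.

For population calculations take $Z\sim\mathcal N(0,\mathbb I_3)$ independent of $(W,\varepsilon)$, set $Y=f(WZ_1,\varepsilon)$, and define

$$F(t)=\ell(Y,Wt)-\ell(Y,0),\qquad R(\theta)=\mathbb EF(Z^\top\theta),\quad\theta\in\mathbb R^3.$$

We write $F'$ for the right derivative, and embed $\mathbb R^2\subset\mathbb R^3\subset\mathbb R^s$ by appending zeros.

**Definition 1 (Regular Point).** A point $\theta\in\mathbb R^2$ is regular if both of the following hold:

- $R$ is twice continuously differentiable near $\theta$ in $\mathbb R^3$, and $\nabla^2R(\theta)\succ0$.
- $F$ is almost surely differentiable at $Z^\top\theta$, and $\mathbb P\{F'(Z^\top\theta)\ne0\}>0$.

**Remark 1.** For least squares $\nabla R(\theta)=\theta-(c_0,0,0)$, and every point is regular. For other losses one differentiates $\nabla R(\theta)=\mathbb E\{F'(Z^\top\theta)Z\}$.

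- If $\psi'=\partial_t\psi$ is bounded, continuous in $t$ and positive, the Hessian is $\mathbb E\{W^2\psi'(Y,WZ^\top\theta)ZZ^\top\}\succ0$. This covers the logistic loss and $\sqrt{1+(y-t)^2}$.
- For the hinge loss with $Y\in\{\pm1\}$, suppose $p_y(t)=\mathbb P(Y=y\mid U=t)$ is continuous and positive. With $\varphi_\theta$ the $\mathcal N(0,\|\theta\|^2)$ density, the Hessian is
$$\sum_{y=\pm1}\mathbb E\big[W\varphi_\theta(y/W)\,\mathbb E\{p_y(WZ_1)ZZ^\top\mid W,\ Z^\top\theta=y/W\}\big].$$
Hence every $\theta\ne0$ is regular.

### 2.2 The LASSO under $\Sigma=\mathbb I$

Call the problem *flat* if $\Sigma=\mathbb I$, $|\beta_{0j}|=s^{-1/2}$ on $S$, and $\log s/\log(p-s)\to\vartheta\in(0,\infty)$. Let $\omega=(1+sW^2/n)^{-1}$ and define

$$c_n=\frac{\mathbb E(\omega YU)}{\mathbb E(\omega W^2)},\qquad \tau_n^2(a)=\mathbb E\{\omega^2W^2(Y-aU)^2\},\qquad K_n=\mathbb E(\omega^2W^4),$$

$$\Gamma_n=\inf_{0<a<c_n}\ 2\tau_n^2(a)\max\Big\{\frac1{(c_n-a)^2},\frac{\vartheta}{a^2}\Big\}.\tag{4}$$

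**Proposition 1.** Consider the LASSO in a flat problem with $\mathbb E\{Y^4/(1+W^2)\}<\infty$ and $n=O(s^{3/2})$. Fix $\delta>0$.

i. If $n_{p,s}\ge(1+\delta)\Gamma_n$, recovery succeeds for some sequence $\lambda$. If $n_{p,s}\le(1-\delta)\Gamma_n$, it fails for every sequence $\lambda$.

ii. If $\mathbb E\{W^2(Y-aU)^2\}<\infty$ for some $a\in(0,c_0)$, then $\Gamma_n=O(1)$. Otherwise $\Gamma_n\to\infty$.

iii. Suppose $\mathbb EW^4=\infty$. If $Y=c_0U+\varepsilon$, then $\Gamma_n\sim2K_n$. If $\mathbb E(Y^2\mid X)$ is bounded, then $\Gamma_n\sim2\vartheta K_n$.

Thus for linear models and for bounded responses, the LASSO attains the order $s\log p$ exactly when the design has a fourth moment.

### 2.3 Convex Losses with General $\Sigma$

We first set up the restricted problem of the primal dual witness construction. Apply Gram–Schmidt to $\beta_{0S}$ and $\Omega z$ in the inner product given by $\Sigma_{SS}$, and complete to a basis. This produces $B=(\beta_{0S},v,B_\perp)$ with $B^\top\Sigma_{SS}B=\mathbb I$ and $BB^\top=\Omega$. If $\Omega z$ is parallel to $\beta_{0S}$, any admissible $v$ may be used. Then

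$$m:=\lambda B^\top z=\lambda\Big(\|\beta_0\|_1,\ \sqrt{z^\top\Omega z-\|\beta_0\|_1^2}\Big)\in\mathbb R^2.$$

The vectors $g_i=B^\top\tilde X_{iS}$ are standard Gaussian in $\mathbb R^s$, and $Y_i=f(W_ig_{i1},\varepsilon_i)$. Let $F_i$ be the copy of $F$ for observation $i$. Restrict (2) to $S$, replace $\|\beta_S\|_1$ by $z^\top\beta_S$, and substitute $\beta_S=B\theta$. Up to a constant, the result is

$$\check\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^s}\mathcal L(\theta),\qquad \mathcal L(\theta)=\frac1n\sum_iF_i(g_i^\top\theta)+m^\top\theta.\tag{5}$$

A point is optimal exactly when it has a *score vector* $\check\phi\in\mathbb R^n$, meaning

$$\check\phi_i\in\partial F_i(g_i^\top\check\theta),\qquad \frac1n\sum_i\check\phi_ig_i+m=0.\tag{6}$$

**Assumption 2 (Regular Limit).** We have $m\to-\nabla R(\theta_\infty)$ for a regular point $\theta_\infty$.

For least squares this says only that $m$ converges. Put $h=\partial_{33}R(\theta_\infty)$ and $\eta=s/(nh)$.

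An observation with large $W$ pulls the fit towards itself, which reduces its score. To account for this, let $\phi_\eta(t)$ be the unique number with

$$\phi_\eta(t)\in\partial F\big(t-\eta\phi_\eta(t)\big).$$

This is the derivative of the Moreau envelope of $F$, so it is continuous and nondecreasing. Let $\theta^*\in\mathbb R^2$ be any solution of $\mathbb E\{\phi_\eta(Z^\top\theta^*)Z\}+m=0$, and set

$$\phi=\phi_\eta(Z^\top\theta^*),\qquad \tau^2=\mathbb E\phi^2,\qquad \sigma=\frac{\tau}{h\sqrt n},\qquad r=\sigma\sqrt s.$$

For least squares $h=1$ and

$$\phi=\omega W(WZ^\top\theta^*-Y),\qquad \theta^*=(c_n,0)-m/\mathbb E(\omega W^2).\tag{7}$$

**Assumption 3 (No Dominant Observation).** We have $\mathbb E(\phi^2\|Z\|^2)=o(s\tau^2)$, and $\mathbb E[\phi^2\mathbf 1\{\phi^2>\delta n\tau^2\}]=o(\tau^2)$ for every $\delta>0$.

**Lemma 1.** Under Assumptions 1 and 2, $\theta^*$ exists for large $n$, $\theta^*\to\theta_\infty$, $\liminf\tau>0$ and $r\to0$. Assumption 3 holds in each of these cases:

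(a) $\psi$ is bounded;

(b) $\mathbb EW^4+\mathbb E\psi(Y,0)^4<\infty$;

(c) the loss is least squares, $\mathbb E\{Y^4/(1+W^2)\}<\infty$ and $n=O(s^{3/2})$.

In cases (a) and (b), $\tau^2\to\mathbb EF'(Z^\top\theta_\infty)^2<\infty$.

Let $b^*=\theta_1^*\beta_{0S}+\theta_2^*v$ and $\pi_j=(\beta_{0j}^2+v_j^2)^{1/2}$. Take independent vectors $G\sim\mathcal N(0,\Omega)$ and $G'\sim\mathcal N(0,\Sigma_{S^c|S})$. For real $\delta$, let $\Pi(\delta)$ be the probability that both

$$\big|\lambda\iota_j+\tau G'_j/\sqrt n\big|<\lambda-\delta\tau|G'_j|/\sqrt n\quad\text{for all }j\notin S,\tag{8}$$

$$z_j(b_j^*+\sigma G_j)>\delta\big(\sigma|G_j|+r\pi_j\big)\quad\text{for all }j\in S.\tag{9}$$

**Theorem 1.** Let Assumptions 1–3 hold in model (1). For every fixed $\delta>0$,

$$\Pi(\delta)-o(1)\ \le\ \mathbb P(\mathcal E)\ \le\ \mathbb P(\mathcal E')\ \le\ \Pi(-\delta)+o(1).$$

No bound on the spectrum of $\Sigma$ is assumed, and $\tau$ may diverge. In flat problems the two bounds give an exact threshold.

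**Corollary 1.** In a flat problem satisfying Assumptions 1–3, one may take $\theta^*=(a,0)$. Put

$$\Gamma=2\tau^2\max\Big\{\frac1{\lambda^2s},\frac{\vartheta}{h^2a^2}\Big\}$$

if $a>0$, and $\Gamma=\infty$ otherwise. For fixed $\delta\in(0,1)$, recovery succeeds if $n_{p,s}\ge(1+\delta)\Gamma$ and fails if $n_{p,s}\le(1-\delta)\Gamma$.

For general $\Sigma$ and $\beta_0$ we obtain conditions of the same form as in Neykov et al. (2016). Assumptions 2 and 3 need not be checked for the next result.

**Corollary 2.** Fix $\delta>0$. Suppose $\|\iota\|_\infty\le1-\kappa$ with $\kappa>0$, and

$$n_{p,s}\ge\frac{(2+\delta)D_{\max}\bar\tau^2}{\kappa^2\lambda^2s}.\tag{10}$$

Recovery succeeds in each of the following cases.

i. The loss is least squares, the conditions in (b) or (c) of Lemma 1 hold, $\bar\tau=\tau$ is computed from (7), and

$$c_0|\beta_{0j}|\ge(1+\delta)\Big\{\lambda|(\Omega z)_j|+\tau\sqrt{2\Omega_{jj}\log s/n}\Big\}\quad\text{for all }j\in S.\tag{11}$$

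ii. The loss is nonnegative, $\bar\tau=\sup|\psi|<\infty$, and $\psi'$ is bounded, continuous in $t$ and positive. The risk $R$ is minimized at a regular point $(c,0)$ with $c>0$. Finally,

$$|\beta_{0j}|\ge\Upsilon\Big\{\lambda|(\Omega z)_j|+\sqrt{\Omega_{jj}\log s/n}\Big\}\quad\text{for all }j\in S,\tag{12}$$

where $\Upsilon$ is a sufficiently large constant depending only on $f$, $\ell$ and the laws of $W$ and $\varepsilon$.

**Remark 2 (The Gaussian case).** Let $W=1$ and $\mathbb EY^4<\infty$, and let $\lambda_{\min}$ be the least eigenvalue of $\Sigma_{SS}$. In case i, $\tau^2=\xi^2+\lambda^2z^\top\Omega z+o(1)$, and the proof shows $\lambda^2z^\top\Omega z\le c_0^2$. So (10) holds, with a smaller $\delta$, if

$$n_{p,s}\ge\frac{(2+\delta)D_{\max}}{\kappa^2}\Big(\frac1{\lambda_{\min}}+\frac{\xi^2}{\lambda^2s}\Big).$$

Neykov et al. require $n_{p,s}\ge4D_{\max}\kappa^{-2}\{4/\lambda_{\min}+(\xi^2+1)/(\lambda^2s)\}$. Moreover, $|(\Omega z)_j|$ and $\Omega_{jj}$ are at most $\|\Omega^{1/2}\|_{\infty,\infty}^2$, where $\|\cdot\|_{\infty,\infty}$ is the maximum absolute row sum, and they assume $\log s=O(\log(p-s))$. Their signal condition, with suitable constants, therefore implies (11). Thus their sign consistency conclusion is contained in the case $W=1$.

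**Remark 3 (Optimal order).** In a flat problem, case ii with $\lambda=\bar\tau\sqrt{3\log(p-s)/n}$ needs only that $n_{p,s}$ exceed a constant. The Fano argument of Neykov et al. shows that this order cannot be improved in general.

Indeed, take the logistic model and the $p-s+1$ flat vectors that differ in the position of one coefficient. The Kullback–Leibler divergence per observation is at most $\mathbb E\{X^\top(\beta-\beta')\}^2/8=1/(4s)$, for any law of $W$. Every method therefore has average error probability at least $1-n_{p,s}/4-o(1)$.

## 3 Proof of Theorem 1

For $\theta\in\mathbb R^s$ write $\theta=(\theta_\parallel,\theta_\perp)\in\mathbb R^2\times\mathbb R^{s-2}$. The next two lemmas are proved in the appendices. They apply to (5) with any deterministic nonzero $m\in\mathbb R^2$.

**Lemma 2.** Almost surely, (5) has at most one minimizer, and a minimizer with $\check\theta_\perp\ne0$ has exactly one score vector.

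**Lemma 3.** Under Assumptions 1–3, (5) has a minimizer with probability tending to one, and

$$\|\check\theta_\parallel-\theta^*\|=o_P(r),\qquad \|\check\theta_\perp\|=(1+o_P(1))\,r,\qquad \check\tau:=\frac{\|\check\phi\|}{\sqrt n}=(1+o_P(1))\,\tau.$$

We work on the event that $\check\theta$ exists and $\check\theta_\perp\ne0$. Off this event, the Gaussian vectors constructed below are replaced by independent copies.

### 3.1 Verifying Strict Dual Feasibility

Let $\check b=B\check\theta$ and $w=n^{-1}\sum_i\check\phi_i\tilde X_i$. By (6), $w$ is a subgradient of the empirical loss at $(\check b,0)$, and $w_S=-\lambda z$. The Karush–Kuhn–Tucker conditions and Lemma 2 give

$$\mathcal E'\iff\operatorname{sign}(\check b)=z\ \text{ and }\ \|w_{S^c}\|_\infty\le\lambda.\tag{13}$$

If the inequality is strict, $\mathcal E$ holds too. Indeed, the objective of (2) at $\beta$ exceeds its value at $(\check b,0)$ by at least $\sum_j(\lambda|\beta_j|+w_j\beta_j)$, so every solution vanishes off $S$. Since $z^\top\beta_S\le\|\beta_S\|_1$, such a solution also yields a minimizer of (5), and that minimizer is unique.

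Write $\tilde X_{iS^c}=\Sigma_{S^cS}\Omega\tilde X_{iS}+E_i$. The vectors $E_i\sim\mathcal N(0,\Sigma_{S^c|S})$ are independent of each other and of $(W_k,Y_k,g_k)_{k\le n}$. Hence

$$-w_{S^c}=\lambda\iota+\frac{\check\tau}{\sqrt n}G',\qquad G'=-\frac1{\|\check\phi\|}\sum_i\check\phi_iE_i.\tag{14}$$

Given $(W_k,Y_k,g_k)_{k\le n}$, the vector $G'$ has law $\mathcal N(0,\Sigma_{S^c|S})$, so it is independent of these variables.

By Lemma 3, $|\check\tau-\tau|<\delta\tau$ with probability tending to one. On that event (8) implies $\|w_{S^c}\|_\infty<\lambda$, and $\|w_{S^c}\|_\infty\le\lambda$ implies (8) with $-\delta$ in place of $\delta$.

### 3.2 Verifying Sign Consistency

Apply a fixed orthogonal map to the last $s-2$ coordinates of every $g_i$. This preserves the joint law of $(F_i,g_i)_{i\le n}$ and acts on $\check\theta_\perp$ by the same map. The direction of $\check\theta_\perp$ is therefore uniform.

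Take $\chi\sim\chi_{s-2}$ and $N_\parallel\sim\mathcal N(0,\mathbb I_2)$, independent of each other and of the data, and put $N_\perp=\chi\check\theta_\perp/\|\check\theta_\perp\|$. Then $G=BN\sim\mathcal N(0,\Omega)$ is independent of $G'$. With $\check\sigma=\|\check\theta_\perp\|/\chi$,

$$\check b=b^*+\check\sigma G+(\beta_{0S},v)\big(\check\theta_\parallel-\theta^*-\check\sigma N_\parallel\big).$$

Lemma 3 gives $\check\sigma=(1+o_P(1))\sigma$. Since $\sigma=o(r)$, it also shows that the last two-dimensional vector is $o_P(r)$. So, with probability tending to one,

$$|\check b_j-b_j^*-\sigma G_j|\le\delta(\sigma|G_j|+r\pi_j)\quad\text{for all }j\in S.$$

On this event (9) implies $\operatorname{sign}(\check b)=z$, which in turn implies (9) with $-\delta$. Together with Section 3.1, this proves the theorem. ∎

**Remark 4 (No false inclusions).** Suppose $\|\Sigma_{S^cS}\Omega\|_{\infty,\infty}\le1-\kappa$. Identity (14) also applies to a solution of (2) restricted to $S$, with its subgradient $\check z\in[-1,1]^s$ in place of $z$. By a union bound, (10) alone then excludes false inclusions with probability tending to one, provided the scores of that solution satisfy $\check\tau\le(1+o_P(1))\bar\tau$.

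For bounded $\psi$ this holds with $\bar\tau=\sup|\psi|$. For least squares with $W=1$ it holds with $\bar\tau^2=\xi^2+\lambda^2s/\lambda_{\min}$, because

$$\check\tau^2\le\frac1n\sum_i(Y_i-c_0U_i)^2+\lambda^2\check z^\top\Big(\frac1n\sum_iX_{iS}X_{iS}^\top\Big)^{-1}\check z.$$

This recovers the inclusion statement in the theorem of Neykov et al.

## 4 Examples

We evaluate Proposition 1 in a few cases, keeping its assumptions.

**Multivariate $t$ designs.** Here $W^2=(\nu-2)/\chi^2_\nu$. With $q=\nu/2$,

$$K_n=\frac{(q-1)^q}{\Gamma(q)}\int_0^\infty\frac{x^{1-q}e^{-(q-1)/x}}{(1+sx/n)^2}\,dx,$$

where $\Gamma(\cdot)$ is Euler's function. For $\nu=4$ this gives $K_n\sim\log(n/s)$. For $2<\nu<4$, the substitution $y=sx/n$ and the beta integral give

$$K_n\sim C_\nu(n/s)^{2-\nu/2},\qquad C_\nu=(\nu/2-1)^{\nu/2}\,\Gamma(2-\nu/2).$$

Put $k=p-s$ in the linear model, and $k=s$ when $\mathbb E(Y^2\mid X)$ is bounded. Solving $n/s=2K_n\log k$ for $\nu\le4$, and using part ii for $\nu>4$, yields these thresholds $n^*$.

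| Degrees of freedom | LASSO threshold $n^*$ |
|---|---|
| $\nu>4$ | of order $s\log p$ |
| $\nu=4$ | $2s\log k\,\log\log k$ |
| $2<\nu<4$ | $s\,(2C_\nu\log k)^{2/(\nu-2)}$ |
| $\nu=3$ | $\frac\pi2\,s\log^2k$ |

In the last three rows, some $\lambda$ succeeds when $n\ge(1+\delta)n^*$, and every $\lambda$ fails when $n\le(1-\delta)n^*$. For example, take the logistic model with $\nu=2.5$. Least squares needs order $s\log^4p$ observations, while the logistic loss needs order $s\log p$ by Remark 3.

**Dependence on the link.** Two models simulated by Neykov et al. behave differently under heavy tails. Both have standard normal noise.

The model $Y=2\arctan U+\varepsilon$ follows the table with $k=s$. For $Y=U+\sin U+\varepsilon$ we have $c_0=1+\mathbb E(W^2e^{-W^2/2})>1$. Part ii of Proposition 1 applies with $a=1$, so a suitably tuned LASSO keeps the order $s\log p$ for every law of $W$. The reason is that the penalty can shrink the fitted slope to the slope of the link at infinity.

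## 5 Discussion

Under an elliptical design the LASSO still targets the right support, but its sample size depends on the tail of $W$ through $\tau$. A bounded $\psi$ keeps $\tau$ bounded. It also allows a choice of $\lambda$ in (10) that does not depend on the link, the noise or the law of $W$.

The results have several limitations.

- They are asymptotic and, unlike the Gaussian theorem of Neykov et al., give no rate for the error probability.
- The failure statements concern deterministic $\lambda$.
- For least squares with nonconstant $W$, we exclude false inclusions only together with a signal condition.
- The margin $\delta r\pi_j$ in (9) is negligible when $\pi_j=O(\sqrt{\Omega_{jj}\log s/s})$. Corollary 2 avoids it for the smooth losses treated there, but we have not removed it for nonsmooth losses.
- Designs with infinite variance, and radial laws that change with $p$, are not covered.

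## Appendix A: Auxiliary Lemmas

We use the following standard facts.

**(A1)** If $\mathbb G$ is a $k\times l$ standard Gaussian matrix with $k\ge l$, its singular values lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

**(A2)** Let $N_i$ be independent standard normals, and let $|f_i(x)|\le a_i|x|+b_ix^2$. With probability at least $1-Ce^{-t}$,

$$\Big|\sum_i\{f_i(N_i)-\mathbb Ef_i(N_i)\}\Big|\le C\{\sqrt t\,(\|a\|+\|b\|)+t\|b\|_\infty\}.$$

To see this, split $f_i$ into two functions bounded by $a_i|x|$ and $b_ix^2$, and apply Propositions 5.10 and 5.16 of Vershynin (2012).

**(A3)** Let $\mathbb G$ be an $n\times s$ standard Gaussian matrix and let $b$ be deterministic. Then $\|\operatorname{diag}(b)\mathbb G\|^2\le C(\|b\|^2+s\|b\|_\infty^2)$ with probability at least $1-Ce^{-s}$. This follows from (A2) with $f_i(x)=b_i^2x^2$ and a $1/2$-net of the unit sphere.

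**(A4)** Random convex functions on $\mathbb R^3$ that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets in probability (Pollard, 1991).

**(A5)** Over a class of sets with VC dimension $d$, the expected maximal deviation of empirical frequencies from probabilities is at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). Slabs in $\mathbb R^s$ have $d=O(s)$.

## Appendix B: Preliminary Results

**Proof of Lemma 1.** By (3),

$$0\le\ell(y,t)\le\ell(y,0)+t\psi(y,0)+L|t|+Lt^2/2.$$

Minimizing over $t$ gives $(|\psi(y,0)|-L)_+^2\le2L\ell(y,0)$. So $\mathbb E\psi(Y,0)^2<\infty$ under either alternative of Assumption 1. Monotonicity of $\partial F$ gives

$$|\phi_\eta(t)|\le|F'(t)|\le W\{|\psi(Y,0)|+L+LW|t|\}.\tag{15}$$

Hence $\phi_\eta(t)\to F'(t)$ wherever $F$ is differentiable.

By dominated convergence, the convex functions $R_\eta(\theta)=\mathbb E\int_0^{Z^\top\theta}\phi_\eta(t)\,dt$ converge to $R$ pointwise, and therefore locally uniformly. The limit of $R_\eta(\theta)+m^\top\theta$ has the unique minimizer $\theta_\infty$. Thus minimizers over $\mathbb R^2$ exist for large $n$ and tend to $\theta_\infty$. These minimizers are exactly the solutions $\theta^*$.

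Put $T=Z^\top\theta^*$ and $P=T-\eta\phi$, so that $\phi\in\partial F(P)$. By (15),

$$|\phi|\le\bar\phi:=W\{|\psi(Y,0)|+L+CW\|Z\|\}.$$

Almost surely $P\to Z^\top\theta_\infty$, and by regularity $\phi\to F'(Z^\top\theta_\infty)$. Fatou's lemma gives $\liminf\tau>0$.

Next, $r^2=\eta\tau^2/h$. If $\psi$ is bounded, then $\tau\le\sup|\psi|$ and $r\to0$. Otherwise, convexity and $\ell\ge0$ give

$$\eta\phi^2\le F(T)-F(P)\le\ell(Y,WT)\le\ell(Y,0)+C\|Z\|\bar\phi.$$

The right side is integrable and $\eta\phi^2\to0$ almost surely, so again $r\to0$.

In cases (a) and (b), $\phi^2(1+\|Z\|^2)$ has an integrable majorant. For (a) use $|\phi|\le W\sup|\psi|$, and for (b) use $\bar\phi$ and Cauchy–Schwarz. Assumption 3 and the limit of $\tau^2$ follow.

In case (c), formula (7) gives, for $\eta\le1$,

$$\eta^3\phi^4\le C\{Y^4/(1+W^2)+W^2\|Z\|^4\}.$$

By dominated convergence $\mathbb E\phi^4=o(n^3/s^3)=o(n)$. Therefore $\mathbb E(\phi^2\|Z\|^2)=o(\sqrt n)=o(s)$, and the truncated moment in Assumption 3 is at most $\mathbb E\phi^4/(\delta n\tau^2)=o(1)$. ∎

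**Proof of Lemma 2.** Almost surely any $s$ of the vectors $m,g_1,\dots,g_n$ are linearly independent, and every $g_{i1}$ is nonzero. Conditioning on $(W_i,Y_i,g_{i1})_{i\le n}$ fixes the functions $F_i$. Each has countably many kinks and countably many slopes of affine pieces.

Suppose two minimizers differ by $d\ne0$. Every $F_i(g_i^\top\cdot)$ is affine on the segment joining them. Choose a set $J$ of size $s-1$ containing all $i$ with $g_i^\top d=0$. At the midpoint, (6) gives

$$nm+\sum_{i\notin J}k_ig_i\in\operatorname{span}(g_i:i\in J),$$

where each $k_i$ is the slope of an affine piece of $F_i$. By linear independence, the $k_i$ are not all zero.

Fix such $J$ and $(k_i)$, and condition also on $(g_i)_{i\in J}$. The left side has a density on a hyperplane $\{x_1=\text{const}\}$, and the span is a different hyperplane. The inclusion therefore has probability zero. A countable union proves uniqueness.

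Now suppose $\check\theta_\perp\ne0$, and $k_i=g_i^\top\check\theta$ is a kink of $F_i$ for all $i$ in a set $J$ of size $s+1$. Let $\mathbb G_J$ be the matrix with rows $g_i^\top$, $i\in J$, which has full column rank. Then $k$ lies in its column span and is not a multiple of its first column. For each fixed $k$ with the latter property, the former has probability zero, because the other $s-1$ columns are independent Gaussians in $\mathbb R^{s+1}$.

So at most $s$ observations lie at kinks. All other scores are derivatives, and (6) determines the remaining ones by linear independence. ∎

## Appendix C: The Restricted Problem

This appendix proves Lemma 3. We split the observations according to the size of $W$. The light ones supply the curvature of the objective. The heavy ones may supply most of its gradient, but there are only $o_P(s)$ of them, so their covariate vectors are nearly orthogonal.

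Keep $T$ and $P$ from Appendix B, and use a subscript $i$ for the copy of a variable built from observation $i$. Write $g_i=(\zeta_i,\gamma_i)\in\mathbb R^2\times\mathbb R^{s-2}$, and let $\mathcal F$ be generated by $(W_i,Y_i,\zeta_i)_{i\le n}$. The $\phi_i$ are $\mathcal F$-measurable, and the $\gamma_i$ are independent of $\mathcal F$. We will use

$$r^2=\eta\tau^2/h\to0,\qquad \eta=O(r^2),\qquad nr^2=s\tau^2/h^2.$$

Since $R$ is even in $\theta_3$, we have $\nabla^2R(\theta_\infty)=\operatorname{diag}(H_2,h)$ for a $2\times2$ block $H_2$. Put $H=\operatorname{diag}(H_2,h\mathbb I_{s-2})$.

Define

$$V(x)=F(T+x)-F(P)-\phi\cdot(x+\eta\phi).$$

This function is convex and nonnegative, and it vanishes at $x=-\eta\phi$. By (3),

$$V(x)\le LW|x+\eta\phi|+LW^2(x+\eta\phi)^2.\tag{16}$$

*Heavy observations.* Since $\mathbb EW^2<\infty$, we can choose $\alpha=\alpha_n\to0$ so slowly that the event $\mathcal H=\{\eta W^2>\alpha\}$ satisfies $\mathbb E(W^2\mathbf 1_{\mathcal H})=o(\alpha)$. Let $I=\{i:\eta W_i^2>\alpha\}$. On $\mathcal H$ we have $1\le W\sqrt{\eta/\alpha}$, so

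$$\mathbb E|I|=o(s),\qquad \mathbb E\{(rW+r^2W^2)\mathbf 1_{\mathcal H}\}=o(r^2).\tag{17}$$

*Light observations.* Put $M=2L\alpha^{-1/4}$ and

$$A^\circ=\sup\{|k-\phi|:\ k\in\partial F(t),\ W|t-P|\le\alpha^{1/4}\}.$$

Then $A^\circ\le2LW$. Also $A^\circ\to0$ almost surely, because $P$ tends to a point where $F$ is differentiable. Hence $\mathbb E\{(A^\circ)^2(1+\|Z\|^2)\}\to0$.

By (3), every subgradient of $V$ obeys $|V'(x)|\le A^\circ+MW^2|x+\eta\phi|$. Set

$$A=(A^\circ+MW^2\eta|\phi|)\mathbf 1_{\mathcal H^c},\qquad \Lambda=MW^2\mathbf 1_{\mathcal H^c}.$$

Then

$$|V'(x)|\le A+\Lambda|x|\quad\text{on }\mathcal H^c.\tag{18}$$

We have $A\le A^\circ+M\alpha|\phi|$, $\Lambda\le M\alpha/\eta$ and $M^2\alpha\to0$. With Assumption 3 this gives

$$\mathbb EA^2=o(\tau^2),\quad \mathbb E(A^2\|Z\|^2)=o(s\tau^2),\quad \mathbb E\Lambda^2=o(1/\eta),\quad \sup\Lambda=o(1/\eta).\tag{19}$$

**Lemma 4.** Let $Q(u)=(nr^2)^{-1}\sum_{i\notin I}V_i(rg_i^\top u)$ for $u\in\mathbb R^s$. For every fixed $K\ge1$,

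$$\sup_{\|u\|\le K}\big|Q(u)-\tfrac12u^\top Hu\big|=o_P(1).$$

**Proof.** *Step 1: the mean.* Fix $u\in\mathbb R^3$. Put $x=rZ^\top u$ and $V^\circ(y)=F(T+y)-F(T)-F'(T)y$. The vector $\mathbb E\{F'(T)Z\}$ is a subgradient of $R$ at $\theta^*$, so for large $n$ it is the gradient. Taylor's theorem gives, for each fixed real $t$,

$$\mathbb EV^\circ(tx)=\tfrac12t^2r^2u^\top Hu+o(r^2).\tag{20}$$

By (3), (17) and the independence of $W$ and $Z$, we have $\mathbb E\{V^\circ(x)\mathbf 1_{\mathcal H}\}=o(r^2)$. Next,

$$V(x)-V^\circ(x)=V(0)+\{F'(T)-\phi\}x.$$

On $\mathcal H^c$, (18) and convexity give $|F'(T)-\phi|\le A$ and $V(0)\le A\eta|\phi|$. By (19), $\mathbb E(A\eta|\phi|)=o(r^2)$.

Fix $t>0$. If $t|x|\le\eta|\phi|$, then on $\mathcal H^c$ we have $|F'(T)-\phi||x|\le A\eta|\phi|/t$. Otherwise $P$ and $T$ both lie in $(T-t|x|,T+t|x|)$, and monotonicity gives

$$V^\circ(2tx)+V^\circ(-2tx)=\int_0^{2t|x|}\{F'(T+y)-F'(T-y)\}\,dy\ge t|x|\,|F'(T)-\phi|.$$

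Combining the two cases with (20),

$$\mathbb E\{|F'(T)-\phi||x|\mathbf 1_{\mathcal H^c}\}\le4tr^2u^\top Hu+o(r^2).$$

Since $t$ is arbitrary, $\mathbb EQ(u)\to\frac12u^\top Hu$.

*Step 2: the conditional mean.* For fixed $u\in\mathbb R^3$, (18) and (19) give

$$\operatorname{Var}\{Q(u)-Q(0)\}\le\frac{C\,\mathbb E(A^2\|Z\|^2)}{nr^2}+\frac{C\,\mathbb E\Lambda^2}{n}\to0.$$

Also $Q(0)\ge0$ and $\mathbb EQ(0)\to0$. So $Q(u)\to\frac12u^\top Hu$ in $L^1$, and the same holds for the convex function $\bar Q(u)=\mathbb E\{Q(u)\mid\mathcal F\}$.

For $u\in\mathbb R^s$, both $\bar Q(u)$ and $u^\top Hu$ depend only on $(u_1,u_2,\|u_\perp\|)$. By (A4), $\bar Q(u)-\frac12u^\top Hu=o_P(1)$ uniformly over $\|u\|\le4K$ in $\mathbb R^s$.

*Step 3: fluctuations.* Fix $u$ with $\|u\|\le4K$, and write $\gamma_i^\top u_\perp=\|u_\perp\|N_i$ with $N_i$ standard normal. For $i\notin I$, (18) gives

$$|V_i(rg_i^\top u)-V_i(r\zeta_i^\top u_\parallel)|\le Cr(A_i+r\Lambda_i\|\zeta_i\|)|N_i|+Cr^2\Lambda_iN_i^2.$$

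Fix $\delta\in(0,1)$, and take a $\delta$-net of the ball of radius $4K$ with at most $(1+8K/\delta)^s$ points. Apply (A2) conditionally on $\mathcal F$, with $t$ a large multiple of $s$, and take a union bound. With probability tending to one, at every net point,

$$|Q-\bar Q|\le\frac{C_\delta}{nr}\Big\{s\sum_i(A_i+r\Lambda_i\|\zeta_i\|)^2\Big\}^{1/2}+\frac{C_\delta}n\Big\{\Big(s\sum_i\Lambda_i^2\Big)^{1/2}+s\max_i\Lambda_i\Big\}.$$

By (19) the first sum is $o_P(n\tau^2)$, and the whole right side is $o_P(1)$. This proves the claim on the net.

The convex hull of the net contains the ball of radius $3K$. So with probability tending to one, $0\le Q\le C$ on that ball, with $C$ free of $\delta$. By convexity, $Q$ is then $C$-Lipschitz on the ball of radius $2K$. The supremum in the lemma is therefore at most $C\delta+o_P(1)$, and $\delta$ is arbitrary. ∎

**Proof of Lemma 3.** By the definition of $V$,

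$$r^{-2}\mathcal L(\theta^*+ru)=\text{const}+\Delta^\top u+Q(u)+Q_I(u),$$

where

$$\Delta=\frac1r\Big(m+\frac1n\sum_i\phi_ig_i\Big),\qquad Q_I(u)=\frac1{nr^2}\sum_{i\in I}V_i(rg_i^\top u)\ge0.$$

*Step 1: the linear term.* Truncate $\phi_i^2/\tau^2$ at $\delta n$. By Assumption 3 this changes the average by $o_P(1)$, and the truncated average has variance at most $\delta$. Hence

$$\sum_i\phi_i^2=(1+o_P(1))\,n\tau^2.\tag{21}$$

By the definition of $\theta^*$, the vector $\Delta_\parallel$ is centered, so $\mathbb E\|\Delta_\parallel\|^2\le\mathbb E(\phi^2\|Z\|^2)/(nr^2)\to0$. Given $\mathcal F$, the vector $\Delta_\perp$ is centered Gaussian with covariance $(nr)^{-2}\sum_i\phi_i^2\,\mathbb I_{s-2}$, so $\|\Delta_\perp\|=h+o_P(1)$.

Put $u^\circ=(0,-\Delta_\perp/h)$. Then $\|u^\circ\|=1+o_P(1)$ and $\|Hu^\circ+\Delta\|=o_P(1)$.

*Step 2: the heavy observations at $u^\circ$.* The choice $\eta=s/(nh)$ cancels the leading effect of each observation on its own fitted value:

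$$rg_i^\top u^\circ+\eta\phi_i=\frac1{nh}\Big\{(s-\|\gamma_i\|^2)\phi_i-\sum_{k\ne i}\phi_k\gamma_k^\top\gamma_i\Big\}.$$

We have $\mathbb E(s-\chi^2_{s-2})^2=2s$. So for every $i$, the second moment of this quantity given $\mathcal F$ is at most

$$\frac{2s}{n^2h^2}\sum_k\phi_k^2=(2+o_P(1))r^2.$$

By (16) and (17),

$$\mathbb E\{Q_I(u^\circ)\mid\mathcal F\}\le\frac{O_P(1)}{nr^2}\sum_{i\in I}(rW_i+r^2W_i^2)=o_P(1).$$

Thus $Q_I(u^\circ)=o_P(1)$.

*Step 3: the minimizer.* Lemma 4 and $Q_I\ge0$ now give, uniformly over $\|u\|\le3$,

$$r^{-2}\{\mathcal L(\theta^*+ru)-\mathcal L(\theta^*+ru^\circ)\}\ge\tfrac12(u-u^\circ)^\top H(u-u^\circ)-o_P(1).$$

For fixed $\delta\in(0,1)$, the right side is positive on the whole sphere $\|u-u^\circ\|=\delta$ with probability tending to one. By convexity a minimizer exists and lies inside this sphere. So $\check u=(\check\theta-\theta^*)/r$ satisfies $\|\check u-u^\circ\|=o_P(1)$. This proves the first two assertions.

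*Step 4: the light scores.* Let $d_i=\check\phi_i-\phi_i\in\partial V_i(rg_i^\top\check u)$, and let $\mathbb G$ have rows $g_i^\top$. The $\Lambda_i$ are independent of $\mathbb G$. By (18), (19) and (A3),

$$\sum_{i\notin I}d_i^2\le2\sum_iA_i^2+2r^2\|\operatorname{diag}(\Lambda)\mathbb G\|^2\|\check u\|^2=o_P(n\tau^2)+o_P(nr^2/\eta)=o_P(n\tau^2).$$

*Step 5: the heavy scores.* The vector $y=(nr)^{-1}\sum_{i\notin I}d_ig_i$ belongs to $\partial Q(\check u)$. For fixed $\delta\in(0,1)$, Lemma 4 gives, uniformly over unit vectors $e$,

$$\delta\,y^\top e\le Q(\check u+\delta e)-Q(\check u)\le\delta\,e^\top H\check u+C\delta^2+o_P(1).$$

Hence $\|y-H\check u\|=o_P(1)$, and so $\|y+\Delta\|=o_P(1)$. Equation (6) reads

$$\Delta+y+\frac1{nr}\sum_{i\in I}d_ig_i=0.$$

Therefore $\|\sum_{i\in I}d_ig_i\|=o_P(nr)$.

The set $I$ is independent of $\mathbb G$, and $|I|=o_P(s)$. By (A1), the matrix with columns $g_i$, $i\in I$, has least singular value at least $\sqrt s/2$ with probability tending to one. It follows that

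$$\sum_{i\in I}d_i^2=o_P(n^2r^2/s)=o_P(n\tau^2).$$

Together with Step 4 and (21), this proves the third assertion. ∎

## Appendix D: Support Recovery Thresholds

**Proof of Corollary 1.** Here $\iota=0$, $m=(\lambda\sqrt s,0)$, and $G,G'$ have independent standard normal entries. The convex function $R_\eta(\theta)+m^\top\theta$ is even in $\theta_2$, so it has a minimizer $(a,0)$. Then $z_jb_j^*=a/\sqrt s$.

Choose $v\perp z$ with entries of equal size on $2\lfloor s/2\rfloor$ coordinates. This gives $r\pi_j\le2\sigma$. The maximum of $k$ independent standard normals, or of their absolute values, is $(1+o_P(1))\sqrt{2\log k}$. So, for a parameter $\delta'\in(-1,1)$, (8) and (9) become

$$\lambda>(1+\delta'+o_P(1))\,\tau\sqrt{\frac{2\log(p-s)}n},\qquad \frac a{\sqrt s}>(1+\delta'+o_P(1))\,\frac\tau h\sqrt{\frac{2\log s}n}.$$

Apply Theorem 1 with $|\delta'|$ small compared with $\delta$. ∎

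**Proof of Proposition 1.** *Part i.* Let $\mu=\lambda\sqrt s$ and $\bar\omega=\mathbb E(\omega W^2)$. Dominated convergence gives $\bar\omega\to1$ and $c_n\to c_0$. By (7), $a=c_n-\mu/\bar\omega$ and $\tau=\tau_n(a)$.

It suffices to argue along subsequences. If $\mu\le2c_0$, we may assume that $\mu$ converges. Lemma 1(c) and Corollary 1 then apply. For $a\in(0,c_n)$, the threshold $\Gamma$ differs from the expression minimized in (4) by a factor in $[1,\bar\omega^{-2}]$, and for $a\le0$ it is infinite. This gives success when $a$ nearly attains the infimum, and failure for all $\mu\le2c_0$ below the threshold.

For $\mu>2c_0$, put $\hat H=n^{-1}\sum_iW_i^2g_ig_i^\top$. The least squares solution of (5) is

$$\check\theta=\hat H^{-1}\Big(\frac1n\sum_iW_iY_ig_i-m\Big).\tag{22}$$

So $\check\theta_1$ decreases in $\mu$. At $\mu=2c_0$ it tends to $-c_0$ in probability, by Lemma 3. Recovery requires $\check\theta_1=z^\top\check b/\sqrt s>0$, and hence fails.

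*Part ii.* If the stated moment is finite, use that value of $a$ in (4). Otherwise take any $a_n\in(0,c_n)$ converging to some $a\in[0,c_0]$. Fatou's lemma gives

$$\liminf\tau_n^2(a_n)\ge\mathbb E\{W^2(Y-aU)^2\}>0.$$

This bound is infinite for interior $a$. At the endpoints, the maximum in (4) diverges. Hence $\Gamma_n\to\infty$.

*Part iii.* Now $K_n\to\infty$. Let $a_0=c_0\sqrt\vartheta/(1+\sqrt\vartheta)$, so that $(c_0-a_0)^{-2}=\vartheta a_0^{-2}$.

In the linear model, $c_n=c_0$ and

$$\tau_n^2(a)=(c_0-a)^2K_n+\mathbb E(\omega^2W^2)\,\mathbb E\varepsilon^2.$$

The first term of the maximum gives $\Gamma_n\ge2K_n$, and $a=a_0$ gives $\Gamma_n\le2K_n+O(1)$.

Suppose instead that $\mathbb E(Y^2\mid X)$ is bounded. Then

$$\tau_n^2(a)=a^2K_n-2a\,\mathbb E(\omega^2W^2YU)+\mathbb E(\omega^2W^2Y^2).$$

The last term tends to $\mathbb E(W^2Y^2)\in(0,\infty)$. For every $t>0$,

$$|\mathbb E(\omega^2W^2YU)|\le C\,\mathbb E(\omega^2W^3)\le Ct^3+C\sqrt{K_n\,\mathbb E(W^2\mathbf 1\{W>t\})},$$

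so this quantity is $o(\sqrt{K_n})$. Therefore $\tau_n^2(a)=(1+o(1))\{a^2K_n+\mathbb E(W^2Y^2)\}$ uniformly in $a$. The second term of the maximum gives $\Gamma_n\ge(2-o(1))\vartheta K_n$, and $a=a_0$ gives the matching upper bound. ∎

**Proof of Corollary 2.** *Step 1: the assumptions.* In case i put $\Upsilon=1/c_0$. In both cases the signal condition gives

$$\|m\|^2=\lambda^2z^\top\Omega z\le\lambda\|\beta_0\|_1/\Upsilon\le\|m\|/\Upsilon.$$

So $\|m\|\le1/\Upsilon$, and along subsequences we may assume that $m$ converges.

In case ii, all points near $\theta^\circ=(c,0)$ are regular. By the inverse function theorem, for large $\Upsilon$ Assumption 2 holds with $\|\theta_\infty-\theta^\circ\|\le\min(c/4,1/40)$ and with $h$ bounded below. Lemma 1 gives Assumption 3 in both cases. The same statements hold when $m$ is replaced by $(m_1,0)$.

*Step 2: dual feasibility.* With probability tending to one, $\|G'\|_\infty\le\sqrt{2D_{\max}\log(p-s)}$. Since $\tau\le\bar\tau$, (10) and (14) give $\|w_{S^c}\|_\infty<\lambda$ with probability tending to one.

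*Step 3: comparison with a symmetric problem.* Let $\tilde\theta$ solve (5) with $(m_1,0)$ in place of $m$, and let $\tilde\tau,\tilde r$ be the corresponding constants. The corresponding $\theta^*$ can be taken on the first axis. So Lemma 3 gives $\|(\tilde\theta_2,\dots,\tilde\theta_s)\|=O_P(\tilde r)$.

This vector has a rotationally invariant law, and hence $\tilde\theta_2=O_P(\tilde r/\sqrt s)=O_P(\sigma)$. The last equality holds in case i because $\tau^2=\tilde\tau^2+(\theta_2^*)^2K_n$. It holds in case ii because $\tau$ and $\tilde\tau$ have positive finite limits.

Define $\rho$ by $\check\theta_2=\tilde\theta_2-\rho m_2$, with $\rho=1$ if $m_2=0$. Since $m_1\beta_{0S}+m_2v=Bm=\lambda\Omega z$,

$$\check b=(\check\theta_1+\rho m_1)\beta_{0S}-\rho\lambda\Omega z+\tilde\theta_2v+\check\sigma B_\perp N_\perp.$$

Both $v_j^2$ and $\operatorname{Var}\{(B_\perp N_\perp)_j\}$ are at most $\Omega_{jj}$. By a union bound, with probability tending to one and for all $j\in S$,

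$$z_j\check b_j\ge(\check\theta_1+\rho m_1)|\beta_{0j}|-|\rho|\lambda|(\Omega z)_j|-(1+o_P(1))\,\sigma\sqrt{2\Omega_{jj}\log s},\tag{23}$$

where the $o_P(1)$ term does not depend on $j$.

*Step 4: case i.* If $m_2\ne0$, (22) gives $\rho=(\hat H^{-1})_{22}$, which does not depend on $m$. Lemma 3, applied with $m=(1,0)$ and with $m=(1,1)$, shows that this entry tends to $1$ in probability. Also $\check\theta_1+m_1\to c_0$ in probability. Now (11) makes the right side of (23) positive.

*Step 5: case ii.* Choose $k>0$ such that $\min_{|t-cZ_1|\le1}F''(t)\ge k$ with probability at least $0.9$. With probability tending to one, the following statements all hold:

- At least $0.85n$ observations satisfy this curvature bound.
- Both $\check\theta$ and $\tilde\theta$ are within $1/20$ of $\theta^\circ$, and $\|\mathbb G\|\le2\sqrt n$. So for either choice of $\theta$, at most $n/100$ observations have $|g_i^\top(\theta-\theta^\circ)|>1$.
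- For every $d\in\mathbb R^s$, at most $0.4n$ observations have $|g_i^\top d|<\|d\|/2$. This follows from (A5), since $\mathbb P(|Z_1|<1/2)<0.39$.

Take $d=\check\theta-\tilde\theta$. At least $0.4n$ observations have $F_i''\ge k$ between the two fitted values, together with $|g_i^\top d|\ge\|d\|/2$. Subtracting the two versions of (6) gives

$$-m_2d_2=\frac1n\sum_i\{F_i'(g_i^\top\check\theta)-F_i'(g_i^\top\tilde\theta)\}\,g_i^\top d\ge\frac k{10}\|d\|^2.$$

Hence $|\rho|\le10/k$. For large $\Upsilon$ it follows that $\check\theta_1+\rho m_1\ge c/2$ with probability tending to one. Since $\sigma\le C/\sqrt n$, condition (12) with $\Upsilon$ large makes the right side of (23) positive.

In both cases $\operatorname{sign}(\check b)=z$ and $\|w_{S^c}\|_\infty<\lambda$ with probability tending to one. By Section 3.1, recovery succeeds. ∎
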